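# Subarea reduction and spatial decay of sensitivities for network equilibrium arc flows under random cost fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound is established for the error made when a perturbed network equilibrium is computed on a subarea alone, with the trips through the subarea frozen at their base values. The base and perturbed scenarios are independent draws of a Gaussian parameter vector. Costs are strongly monotone and Lipschitz in the parameters, and subarea costs are Lipschitz functions of subarea flows. It is shown that, up to a logarithmic factor, the mean-square error is at most proportional to the geometric mean of the traffic inside the subarea and the traffic on its cordon, for every network and trip table. For separable costs on networks laid out in the plane, with bounded arc lengths, density and mean flows, this yields a law of spatial decay. The squared sensitivities of mean arc flows to parameters beyond distance $r$ sum to $O(\sqrt{(\log r)/r})$ per unit area of any square of side $r$. A planar example shows that the exponent $1/2$ is optimal, and that without fluctuations there need be no decay at all.

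## 1. Introduction

Derivatives of equilibrium arc flows have been characterized under increasingly weak conditions (Tobin and Friesz, 1988; Cho et al., 2000; Patriksson, 2004). The reduction method of Cho et al. replaces the path variables by linear relations among arc flows, which those authors describe as conservation conditions at the nodes. If node conditions were the only such relations, each district would interact with the rest of the network through one number per boundary node. With many origins, however, there are further relations (see also arXiv:2612.48613), and we show below that they can tie together arcs on opposite sides of a city. It thus remains to ask whether sensitivity analysis can be made local in space.

Planning practice assumes that it can. One cuts out a subarea, freezes the table of trips through it, and solves the perturbed problem there (see, for example, Xie et al., 2010). Boyles (2012) used sensitivity analysis to estimate the diversion which this procedure ignores. Existing locality theorems do not bound its error. Rebeschini and Tatikonda (2019) treat a single commodity, with decay governed by a spectral gap. Schild et al. (2018) treat electrical flows. Shin et al. (2022) prove exponential decay under a uniform constraint qualification, which conservation constraints on large grids fail to satisfy. We know of no decay bound which is uniform in the number of origins and the lengths of trips.

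Our main objective is to prove such a bound when costs fluctuate randomly, as Lipschitz functions of Gaussian variables. The central result (Theorem 4.1) bounds the mean-square error of subarea analysis by a multiple of $\sigma\sqrt{VX}$, up to a logarithmic factor. Here $\sigma$ is the size of the fluctuations, $V$ is the total flow on the arcs of the subarea, and $X$ is the flow on its cordon. The theorem covers arc flows under strongly monotone Lipschitz costs, which may be asymmetric provided that subarea costs do not depend on outside flows. It also covers travel times under separable nondecreasing Lipschitz costs with random background traffic. No differentiability or path-flow positivity is required.

For separable, strongly monotone costs on networks in the plane with bounded arc lengths, density and mean flows, we deduce the decay law stated in the abstract (Theorem 4.2). This law is optimal up to the factor $\sqrt{\log r}$ throughout the range $(\log r)^2/\sqrt r\le\sigma\le1$ (Theorem 5.2). By contrast, exact derivatives at a given scenario need not decay, even in planar networks satisfying all the conditions of Cho et al. (Theorem 5.1).

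The proof combines the sampling method of Maurey (Pisier, 1981) with the transportation inequality of Talagrand (1996). The use of mutual information to separate a choice from the data which produced it follows Russo and Zou (2016) and Xu and Raginsky (2017).

## 2. Equilibrium flows and subareas

Let a finite directed network have arc set $A$, with $\alpha=|A|$, and origin–destination pairs $w\in W$ with fixed demands $T_w>0$. Each pair is joined by at least one path, and may use every simple path joining it. If $\Delta$ and $\Lambda$ are the arc–path and pair–path incidence matrices, then the feasible arc flows form the set
$$\Omega=\{\Delta h: h\ge0,\ \Lambda h=T\}.$$
Given a continuous cost function $c:R^\alpha_+\to R^\alpha_+$, a feasible path flow is a *user equilibrium* iff it uses only minimum-cost paths. Equilibria exist, and their arc flows are the solutions $f\in\Omega$ of
$$c(f)^{\mathrm T}(g-f)\ge0\quad\text{for all }g\in\Omega. \tag{1}$$
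We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 2.1.** A *subarea* is a nonempty set $S\subseteq A$. Its *nodes* are the ends of its arcs, and their number is denoted by $\nu$. Its *cordon*, $\partial S$, consists of the arcs outside $S$ which meet a node of $S$. The nodes of $S$ met by the cordon are its *gates*. The restriction of a vector $f$ to $S$ is written $f_S$.

We first record what node conservation does imply. Let tolls be added to the costs, and suppose that the resulting system is *locally smooth* in the sense of Cho et al. (2000). In particular, some equilibrium uses every minimum-cost path. Let $L$ be the span of the differences $\Delta_p-\Delta_{p'}$ between minimum-cost paths of a common pair. By their Theorem 4.1, the derivative of $f$ in the toll direction $\tau$ is the unique $x$ with
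$$x\in L,\qquad (\nabla_fc)\,x+\tau\perp L. \tag{2}$$

**Lemma 2.1.** *Suppose in addition that costs are positive, that $c_S$ depends only on $f_S$, and that $x^{\mathrm T}(\nabla_fc)x\ge\lambda\|x\|^2$ for all $x$ and some $\lambda>0$. If there are $k$ origins and $j$ gates, then the Jacobian $J$ of $f_S$ with respect to the tolls outside $S$ satisfies $\|J\|_F^2\le kj/\lambda^2$.*

**Proof.** Let $A_o$ be the set of arcs on minimum-cost paths from origin $o$ to its destinations. This set is acyclic, every path from $o$ within it has minimum cost, and the flow from $o$ is positive on it. Adding a small circulation on $A_o$ therefore gives another flow on minimum-cost paths. Hence $L$ is the sum of the circulation spaces of the sets $A_o$, and we may choose a decomposition $x=\sum_ox^o$ which is linear in $x\in L$.

Now let $\tau_S=0$, and suppose that each $x^o_S$ is balanced at each gate. This imposes at most $kj$ linear conditions on $\tau$. Each $x^o_S$, extended by zero, is then a circulation on $A_o$, so that $x_S\in L$. Testing (2) against $x_S$ gives $\lambda\|x_S\|^2\le0$. Thus $J$ has rank at most $kj$. Finally, (2) gives $\|x\|\le\|\tau\|/\lambda$, which bounds every singular value of $J$. $\square$

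A district with about $r^2$ arcs typically has about $r$ gates. The lemma is therefore uninformative once the number of origins is of order $r$, and Section 5 shows that this is a real limitation.

## 3. Fluctuation systems

We now let costs depend on a *scenario*, $\theta$, which is a standard normal vector of any finite dimension.

**Definition 3.1.** A continuous nonnegative cost function $c(f,\theta)$, together with a subarea $S$, is called a *fluctuation system* iff one of the following conditions holds, with positive constants.

**F1** (*Strongly monotone costs*). For all $f,g\in R_+^\alpha$ and all $\theta,\theta'$,
$$[c(f,\theta)-c(g,\theta)]^{\mathrm T}(f-g)\ge\lambda\|f-g\|^2,$$
$$\|c_S(f,\theta)-c_S(g,\theta)\|\le\beta\|f_S-g_S\|,\qquad \|c(f,\theta)-c(f,\theta')\|\le\sigma\|\theta-\theta'\|.$$

**F2** (*Random background traffic*). For each arc, $c_a(f,\theta)=t_a(f_a+\eta_a(\theta))$, where $t_a:R\to R_+$ is nondecreasing and $\beta$-Lipschitz, and $\|\eta(\theta)-\eta(\theta')\|\le\sigma\|\theta-\theta'\|$.

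In both cases $c_S$ depends on $f$ only through $f_S$. Condition F1 allows, for example, independent tolls uniform on $[-\sigma,\sigma]$, since these are $\sigma$-Lipschitz functions of normal variables. Condition F2 allows constant costs, and polynomial delay functions continued linearly above some flow level.

### 3.1. The subarea reduction

Fix any measurable selection $h(\theta)$ of equilibrium path flows, and let $f(\theta)=\Delta h(\theta)$.

A *passage* of a path is a maximal nonempty subpath with all its arcs in $S$. It is *internal* if it is the whole path, and *crossing* otherwise. Its *type*, $e$, records its first node, its last node, and which of these two cases holds. There are at most $\nu^2$ crossing types, and each internal type corresponds to a pair $w\in W$.

**Definition 3.2.** The *cordon table*, $y(\theta)$, lists the total flow of $h(\theta)$ on passages of each type. For any nonnegative table $y$, the *subarea problem* is the equilibrium problem on the network $S$, with costs $c_S(\cdot,\theta)$, in which each type $e$ has demand $y_e$ between its end nodes. We let $g(y,\theta)$ denote a measurable selection of its equilibrium arc flows.

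Subarea analysis predicts $f_S(\theta)$ by $g(y(\theta'),\theta)$, where $\theta'$ is the base scenario. To treat both conditions together, we define the *true response* $u$, the *subarea response* $v$, and two constants as follows.

| | $u(\theta)$ | $v(y,\theta)$ | $K_1$ | $K_2$ |
|---|---|---|---|---|
| F1 | $f_S(\theta)$ | $g(y,\theta)$ | $\sigma/\lambda$ | $\beta/\lambda$ |
| F2 | $c_S(f(\theta),\theta)$ | $c_S(g(y,\theta),\theta)$ | $\beta\sigma$ | $\beta$ |

The deterministic estimates in the next two lemmas are of a standard kind (compare Dafermos and Nagurney, 1984).

**Lemma 3.1.** *For each fluctuation system, $u$ and each $v(y,\cdot)$ are independent of the selections made and are $K_1$-Lipschitz. Moreover,*
$$u(\theta)=v(y(\theta),\theta). \tag{3}$$

**Proof.** Take equilibria for $\theta$ and $\theta'$, and let $\delta f$ and $\delta c$ be the differences of their flows and of their costs. Adding the two inequalities (1) gives $\delta c^{\mathrm T}\delta f\le0$. Under F1 this implies
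$$\lambda\|\delta f\|^2\le\sigma\|\theta-\theta'\|\,\|\delta f\|.$$
Under F2 it implies
$$\|\delta c\|^2\le\beta\,\delta c^{\mathrm T}[\delta f+\eta(\theta)-\eta(\theta')]\le\beta\sigma\|\theta-\theta'\|\,\|\delta c\|.$$
The same argument applies to each subarea problem, and the case $\theta=\theta'$ gives uniqueness.

Since costs are nonnegative, each passage of a minimum-cost path has minimum cost between its ends. Hence $f_S(\theta)$ solves the subarea problem for $y(\theta)$, which proves (3). $\square$

### 3.2. Sampled cordon tables

A cordon table may have as many relevant entries as the subarea has arcs. We now show that a coarse sample of it suffices. For $q>0$, a *$q$-sample* of $y$ is the table $qZ$, where the $Z_e$ are independent Poisson variables with means $y_e/q$.

**Lemma 3.2.** *For any table $y$, scenario $\theta$, and equilibrium $g$ of the corresponding subarea problem,*
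$$E\|v(qZ,\theta)-v(y,\theta)\|^2\le K_2^2\,q\,\|g\|_1. \tag{4}$$

**Proof.** We suppress $\theta$. Write $g=\sum_ey_e\pi_e$, where each $\pi_e\in[0,1]^S$ is a convex combination of incidence vectors of minimum-cost paths for type $e$. For any table $z$, let $\hat g$ be an equilibrium for $z$, and put $\tilde g=\sum_ez_e\pi_e$.

The flow $\tilde g$ is feasible for $z$, and uses only paths of minimum cost under $c_S(g)$. Hence
$$c_S(\hat g)^{\mathrm T}(\hat g-\tilde g)\le0\le c_S(g)^{\mathrm T}(\hat g-\tilde g).$$
With $\delta c=c_S(\hat g)-c_S(g)$, it follows that
$$\delta c^{\mathrm T}(\hat g-g)\le\|\delta c\|\,\|\tilde g-g\|.$$
Under F1 the left side is at least $\lambda\|\hat g-g\|^2$, while $\|\delta c\|\le\beta\|\hat g-g\|$. Under F2 the left side is at least $\|\delta c\|^2/\beta$. In either case,
$$\|v(z,\theta)-v(y,\theta)\|\le K_2\Big\|\sum_e(z_e-y_e)\pi_e\Big\|. \tag{5}$$
For $z=qZ$, the coefficients $z_e-y_e$ are independent, with mean zero and variance $qy_e$. The sum in (5) thus has mean square $q\sum_ey_e\|\pi_e\|^2\le q\|g\|_1$. $\square$

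Next we show that the sample reveals little about the scenario. Let $\mathrm{KL}$ denote relative entropy, and let $\gamma$ be the standard normal law. Draw $\theta'$ from $\gamma$, and then let $qZ$ be a $q$-sample of $y(\theta')$. Their *mutual information* is
$$I=E\,\mathrm{KL}\big(\mathrm{law}(\theta'\mid Z)\,\big\|\,\gamma\big)=E\,\mathrm{KL}\big(\mathrm{law}(Z\mid\theta')\,\big\|\,\mathrm{law}(Z)\big). \tag{6}$$

**Lemma 3.3.** *If $X>0$ and $E\sum_{a\in\partial S}f_a(\theta')\le X$, then*
$$I\le\frac{2X}{q}\Big[1+\log\Big(1+\frac{q\nu^2}{X}\Big)\Big]. \tag{7}$$

**Proof.** Replacing $\mathrm{law}(Z)$ in (6) by another law $R$ adds the nonnegative term $\mathrm{KL}(\mathrm{law}(Z)\|R)$. We take $R$ to be a product over types, so that the resulting bound is a sum over types.

For an internal type $w$, use the Poisson law with mean $T_w/q$. Since $y_w\le T_w$, the relative entropy given $\theta'$ is
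$$\frac{y_w\log(y_w/T_w)+T_w-y_w}{q}\le\frac{T_w-y_w}{q}.$$
The origin of $w$ is a node of $S$. Hence on any path for $w$ which is not contained in $S$, the first arc outside $S$ belongs to $\partial S$. The sum of $T_w-y_w$ over internal types is thus at most $\sum_{a\in\partial S}f_a$, and these types contribute at most $X/q$ in expectation.

For a crossing type, use the geometric law $R_e(i)=\mu^i/(1+\mu)^{i+1}$, $i\ge0$, with $\mu=X/(q\nu^2)$. The relative entropy given $\theta'$ is at most
$$E[-\log R_e(Z_e)\mid\theta']=\log(1+\mu)+\frac{y_e}{q}\log(1+1/\mu).$$
Each crossing passage is preceded or followed on its path by a cordon arc, and each arc of a path adjoins at most two passages. The crossing entries therefore sum to at most $2\sum_{a\in\partial S}f_a$. These types contribute at most $\nu^2\mu+(2X/q)\log(1+1/\mu)$ in expectation. Adding the two contributions gives (7). $\square$

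## 4. Sensitivity analysis on subareas

We use the following theorem of Talagrand (1996). *For every probability law $P$ on a finite-dimensional Euclidean space, there is a coupling of $\theta'\sim P$ and $\theta\sim\gamma$ with $E\|\theta-\theta'\|^2\le2\,\mathrm{KL}(P\|\gamma)$.*

**Theorem 4.1 [Subarea Theorem].** *Let $\theta$ and $\theta'$ be independent scenarios of a fluctuation system. Let $V>0$ bound both $E\|f_S(\theta)\|_1$ and $E\|g(y(\theta'),\theta)\|_1$, and let $X>0$ bound $E\sum_{a\in\partial S}f_a(\theta)$. Then*
$$E\|u(\theta)-v(y(\theta'),\theta)\|^2\le\Gamma:=42\,K_1K_2\sqrt{VX\ell}, \tag{8}$$
*where*
$$\ell=1+\log\Big(1+\frac{K_1\nu^2}{K_2\sqrt{VX}}\Big).$$

**Proof.** For a random vector $Y$, write $[Y]=(E\|Y\|^2)^{1/2}$. Let $qZ$ be a $q$-sample of $y(\theta')$, and define
$$G(Z,\theta)=u(\theta)-v(qZ,\theta).$$
At the scenario which produced the sample, (3) and Lemma 3.2, with $g=f_S(\theta')$, give
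$$[G(Z,\theta')]\le K_2\sqrt{qV}.$$

The vector $Z$ takes countably many values. For each of them, apply Talagrand's theorem to the conditional law of $\theta'$. This yields a vector $\theta''$ whose conditional law given $Z$ is always $\gamma$, and which satisfies $[\theta''-\theta']\le\sqrt{2I}$. In particular, $\theta''$ is independent of $Z$. Since $G(Z,\cdot)$ is $2K_1$-Lipschitz by Lemma 3.1,
$$[G(Z,\theta'')]\le K_2\sqrt{qV}+2K_1\sqrt{2I}. \tag{9}$$

Now take $\theta$ independent of $(\theta',Z)$. The pairs $(Z,\theta)$ and $(Z,\theta'')$ have the same law, so that (9) also bounds $[G(Z,\theta)]$. A second application of Lemma 3.2, conditional on $(\theta,\theta')$, gives
$$[v(qZ,\theta)-v(y(\theta'),\theta)]\le K_2\sqrt{qV}.$$
Hence for every $q>0$,
$$[u(\theta)-v(y(\theta'),\theta)]\le2K_2\sqrt{qV}+2K_1\sqrt{2I}. \tag{10}$$

Finally, choose $q=(K_1/K_2)\sqrt{X\ell/V}$. Since $\ell\ge1$, the bracket in (7) is at most $\ell+\frac12\log\ell\le\frac54\ell$. The right side of (10) is then at most
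$$(2+2\sqrt5)(K_1K_2)^{1/2}(VX\ell)^{1/4},$$
and $(2+2\sqrt5)^2<42$. $\square$

The sample is only a device of the proof, since the prediction in (8) uses the exact base table. The bound involves no path flows, and refers to no arc flows beyond the cordon.

### 4.1. Sensitivities of mean responses

Let a perturbation $\varepsilon$ shift the mean of the scenario, and define the *mean responses*
$$\bar u(\varepsilon)=Eu(\theta+\varepsilon),\qquad\bar v(y,\varepsilon)=Ev(y,\theta+\varepsilon).$$
We define $\bar f$ in the same way. For any Lipschitz vector function $Y$, a change of variables gives
$$EY(\theta+\varepsilon)=E\big\{Y(\theta)\exp(\varepsilon^{\mathrm T}\theta-\|\varepsilon\|^2/2)\big\}. \tag{11}$$
The Jacobian of this mean at $\varepsilon=0$ is therefore $E\{Y\theta^{\mathrm T}\}$. Since the $\theta_i$ are orthonormal, Bessel's inequality gives
$$\|E\{Y\theta^{\mathrm T}\}\|_F^2\le E\|Y\|^2. \tag{12}$$

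**Corollary 4.1.** *In the setting of Theorem 4.1, let $d(\varepsilon)=\bar u(\varepsilon)-\bar v(y(\theta'),\varepsilon)$, and let $\mathbf e_i$ be the coordinate vectors. Then for every real $t$,*
$$E\|\nabla d(0)\|_F^2\le\Gamma,\qquad E\sum_i\|d(t\mathbf e_i)-d(0)\|^2\le(e^{t^2}-1)\Gamma. \tag{13}$$

**Proof.** Fix $\theta'$ and put $Y(\theta)=u(\theta)-v(y(\theta'),\theta)$. For the first bound, use (12). For the second, use (11) and Bessel's inequality for the orthogonal functions $\exp(t\theta_i-t^2/2)-1$, each of which has second moment $e^{t^2}-1$. In both cases, average over $\theta'$ and apply (8). $\square$

The theorem also restricts exact derivatives, such as the Jacobian of Lemma 2.1, whenever they yield useful linear approximations.

**Corollary 4.2.** *Let F1 hold with $c(f,\theta)=c^0(f)+\tau$, where $\tau_S=0$ and the other tolls are independent and uniform on $[-\sigma,\sigma]$. Let $f^0$ be the equilibrium for $c^0$, and suppose that a matrix $J$, acting on the tolls outside $S$, satisfies*
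$$E\|f_S-f_S^0-J\tau\|^2\le\tfrac14E\|J\tau\|^2.$$
*Then*
$$\|J\|_F^2\le\frac{252\,\beta}{\lambda^2\sigma}\sqrt{VX\ell}.$$

**Proof.** Here $g(y(\theta'),\theta)=f_S(\theta')$, so that (8) gives $[f_S-Ef_S]\le\sqrt{\Gamma/2}$. Subtracting the mean does not increase $[\,\cdot\,]$. Hence $[J\tau]\le\sqrt{\Gamma/2}+\frac12[J\tau]$. Since $[J\tau]^2=\sigma^2\|J\|_F^2/3$, we obtain $\|J\|_F^2\le6\Gamma/\sigma^2$. $\square$

### 4.2. Networks in the plane

**Definition 4.1.** A network has a *layout of density $\rho$* iff its nodes are points of the plane, the ends of each arc are within distance 1, and each half-open unit cell of the integer grid contains the tails of at most $\rho$ arcs. Arcs may cross. Distances are taken in the maximum norm, and $\operatorname{dist}(a,b)$ is the distance between the tails of $a$ and $b$. An *$r$-square* is the set of arcs with tails in an $r\times r$ block of cells.

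**Theorem 4.2 [Decay Theorem].** *Let a network have a layout of density $\rho$, and nonnegative separable costs $c_a(f_a,\theta_a)$ with one scenario coordinate per arc. Suppose that each $c_a$ has difference quotients in $f_a$ between $\lambda>0$ and $\beta$, and is $\sigma$-Lipschitz in $\theta_a$, with $0<\sigma\le1$. Suppose also that $Ef_a\le\varphi$ for all $a$. Then there is a constant $C$, depending only on $\lambda,\beta,\rho,\varphi$, such that for every integer $r\ge2$ and every $r$-square $S$, with $\theta$ and $\theta'$ independent,*
$$\frac1{r^2}\,E\|f_S(\theta)-g(y(\theta'),\theta)\|^2\le C\sigma\sqrt{\frac{\log r}{r}}, \tag{14}$$
$$\frac1{r^2}\sum_{a\in S}\ \sum_{b:\,\operatorname{dist}(a,b)\ge r}\Big(\frac{\partial\bar f_a}{\partial\varepsilon_b}(0)\Big)^2\le C\sigma\sqrt{\frac{\log r}{r}}. \tag{15}$$

**Proof.** Condition F1 holds, with $|S|\le\rho r^2$ and $\nu\le2\rho r^2$. Each cordon arc has its tail outside the block but within distance 2 of it. Thus $|\partial S|\le\rho((r+4)^2-r^2)\le16\rho r$.

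Let $D^2$ be the expectation in (14), which is finite because all flows are bounded. By the Cauchy–Schwarz inequality we may take
$$X=16\rho\varphi r,\qquad V=\rho\varphi r^2+\sqrt\rho\,rD.$$
Then $\ell\le C_1\log r$, and Theorem 4.1 gives
$$D^2\le C_2\,\sigma\sqrt{(r^3+r^2D)\log r},$$
where the $C_i$ depend only on $\lambda,\beta,\rho,\varphi$. If $D\le r$, this yields (14). If $D>r$, it yields
$$D^2\le C_3\,\sigma^{4/3}r^{4/3}(\log r)^{2/3}\le C_3\,\sigma r^{3/2}\sqrt{\log r},$$
and (14) again follows.

Finally, if $a\in S$ and $\operatorname{dist}(a,b)\ge r$, then $b\notin S$. The subarea solution is then independent of $\theta_b$, so that (15) follows from (12) and (14). $\square$

The Lipschitz bound alone makes the left side of (15) at most $\rho\sigma^2/\lambda^2$. Decay is thus guaranteed once $r/\log r$ is large compared with $\sigma^{-2}$. This range depends neither on the number of origins nor on the lengths of trips.

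## 5. A ring-road example

We now construct one family of planar networks which shows both that fluctuations are needed and that the exponent in Theorem 4.2 is optimal. The device of defining routes by an ordering of their steps is taken from the digital line segments of Christ et al. (2012).

Let $r\ge2$ be an integer, and let $n=80r$. The nodes are $(x,t,\pm)$, with $1\le x\le2n$ and $0\le t\le n$, where the two signs are identified at $t=0$ and at $t=n$. On each side, *step* $t\in\{1,\dots,n\}$ consists of the *ring arcs* $(x,t-1)\to(x,t)$ and, for $x<2n$, the *ramps* $(x,t-1)\to(x+1,t)$. Thus $\alpha\le8n^2$.

Place $(x,t,\pm)$ at radius $(n+x)/11$ and angle $\pm\pi t/n$. The network is planar, and each arc has length at most $(1+3\pi)/11<1$. Distinct nodes are at Euclidean distance at least $1/11$, so that the density is bounded by an absolute constant. The network is covered by $44^2$ $r$-squares.

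The *middle arcs* are those on the $+$ side in steps $n/16<t\le15n/16$. Their tails have height at least $n\sin(\pi/16)/11>r$. They are therefore at distance greater than $r$ from every arc on the $-$ side.

Give the steps labels $\psi(t)\in\{1,\dots,m\}$, using every label. For $1\le x\le n$ and $1\le s\le m$, the *line* $p_{x,s}$ starts at $(x,0)$ and takes a ramp precisely at the steps with $\psi(t)\le s$. The ends of each line form an origin–destination pair with demand $2/m$. For tolls with $|\tau_a|\le H$, the cost of an arc in step $t$ is
$$c_a=\begin{cases}M+f_a+\tau_a&\text{for a ring arc},\\ M+M\psi(t)+f_a+\tau_a&\text{for a ramp},\end{cases}\qquad M>2n(n+H). \tag{16}$$

All paths joining a given pair have $n$ arcs and the same number of ramps. On each side, the line is the unique such path with the smallest sum of ramp labels. Total demand is $2n$, so the terms $f_a+\tau_a$ can change the difference between two path costs by at most $2n(n+H)<M$. Hence only the two copies of each line can have minimum cost. Lines with the same $s$ are disjoint, so that every equilibrium arc flow is at most 2.

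Let $B$ be the arc–line incidence matrix of one side, and let $\Pi$ be the orthogonal projection onto its range. The flows on the two sides have the form $B\mathbf 1/m\pm U$, where $U$ lies in
$$Q=\{Bz:\ |z_p|\le1/m\text{ for all lines }p\}.$$
The equilibrium minimizes the sum of the integrals of the arc costs. Up to a constant, this sum is $\|U\|^2+(\tau^+-\tau^-)^{\mathrm T}U$. Therefore
$$f^\pm=B\mathbf 1/m\pm\operatorname{proj}_Q\Big(\frac{\tau^--\tau^+}{2}\Big). \tag{17}$$
In particular, the flows on an arc $a$ and on its mirror image $a^*$ have a constant sum. This conservation relation can join arcs which are arbitrarily far apart.

### 5.1. Exact derivatives

**Theorem 5.1.** *Let $m=n$ and $\psi(t)=t$. At zero tolls the ring-road network is locally smooth in the sense of Cho et al. (2000), and at least one tenth of its arcs satisfy*
$$\operatorname{dist}(a,a^*)>r,\qquad\frac{\partial f_a}{\partial\tau_{a^*}}=-\frac{\partial f_a}{\partial\tau_a}\ge\frac18.$$

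**Proof.** The costs are affine, with Jacobian equal to the identity. At zero tolls, dividing each demand equally between the sides gives an equilibrium which uses every minimum-cost path. The system is therefore locally smooth.

Since $Q$ contains a neighborhood of zero in the range of $B$, the projection in (17) equals $\Pi(\tau^--\tau^+)/2$ for small tolls. The two quantities in the theorem thus equal $\Pi_{aa}/2$.

For $x<n$ and $2\le s<n$, consider the combination of incidence vectors
$$p_{x,s+1}-p_{x,s}+p_{x+1,s-1}-p_{x+1,s}.$$
It has exactly four nonzero entries, each $\pm1$. They lie on the last ramps of $p_{x,s+1}$ and $p_{x+1,s}$, on the ring arc at $x+s$ in step $s$, and on the ring arc at $x+s+1$ in step $s+1$. This vector is in the range of $\Pi$. Hence $\Pi_{aa}\ge1/4$ for the last ramp $a$ of $p_{x,s+1}$. Among these ramps, $(n-1)\cdot7n/8\ge\alpha/10$ are middle arcs. $\square$

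### 5.2. Optimality of the decay exponent

We use the inequality of Gebelein (1941). *If $\zeta$ and $\zeta'$ are jointly normal and identically distributed, with correlation $\kappa$, and if $\phi(\zeta)$ has mean zero and finite variance, then $|E\phi(\zeta)\phi(\zeta')|\le|\kappa|\,E\phi(\zeta)^2$.*

**Theorem 5.2 [Optimality Theorem].** *There are absolute constants $\rho$ and $C_0>0$ with the following property. For all sufficiently large $r$, and all $\sigma$ with $(\log r)^2/\sqrt r\le\sigma\le1$, some planar network satisfies the hypotheses of Theorem 4.2 with $\lambda=\beta=1$ and $\varphi=2$, and has an $r$-square $S$ for which the left side of (15) is at least $C_0\sigma/\sqrt r$.*

*The same lower bound holds for $r^{-2}\sum_{a\in S}E(f_a-\hat f_a)^2$ whenever each predictor $\hat f_a$ depends only on the $\theta_b$ with $\operatorname{dist}(a,b)<r$ and on data independent of $\theta$. In particular, it holds for the left side of (14).*

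**Proof.** Take the ring-road network with $m=\lfloor\sqrt n/(4\sigma)\rfloor$, so that
$$\frac{\sqrt n}{8\sigma}\le m\le\frac{n}{(\log r)^2}.$$
Let $\tau_a$ be $\sigma\theta_a$ truncated to $[-H,H]$, with $H$ so large that $E\|\tau-\sigma\theta\|^2\le\sigma^2$. All $o(\cdot)$ terms below refer to $r\to\infty$ and are uniform in $\sigma$.

We first choose labels which make the lines nearly orthogonal. Let $O=B^{\mathrm T}B$ be the matrix of overlaps, whose diagonal entries equal $n$. Draw the labels independently and uniformly. Fix a line $p=p_{x,s}$ and a value $s'$ with $|s-s'|=j>0$. The radial separation between $p$ and $p'=p_{x',s'}$ is monotone in $t$, and changes precisely at the steps whose labels belong to a certain set of $j$ values.

If these two lines share their arcs in steps $t$ and $t'$, then no step from $t$ to $t'$ inclusive has such a label. Moreover, $t$ determines $x'$. Hence
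$$E\sum_{x'}O_{pp'}^2\le2n\sum_{i\ge1}(1-j/m)^i\le\frac{2nm}{j}.$$
Summing over $s'$ and over the $nm$ lines $p$ gives
$$E\|O/n-\mathrm{Id}\|_F^2\le4m^2(1+\log m)=o(nm).$$
The probability that some label is missing is at most $me^{-n/m}=o(1)$. By Markov's inequality we may therefore fix labels which are all used and satisfy $\|O/n-\mathrm{Id}\|_F^2=o(nm)$. Since $BB^{\mathrm T}$ and $O$ have the same nonzero eigenvalues,
$$\|BB^{\mathrm T}/n-\Pi\|_F^2=o(nm),\qquad\|O/n\|_F^2=(1+o(1))\,nm. \tag{18}$$

We next show that the response (17) is close to a linear function of $\theta$. Put
$$\xi=\sigma(\theta^--\theta^+)/2,\qquad z=B^{\mathrm T}\xi/n.$$
The $z_p$ are centered normal variables with variance $\sigma^2/(2n)$ and correlations $O_{pp'}/n$. Let $z+\delta$ be the truncation of $z$ to $[-1/m,1/m]$ in each coordinate. Each $\delta_p$ is the same odd function of $z_p$, and $|\delta_p|\le mz_p^2$. Thus
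$$E\delta_p^2\le\frac{3m^2\sigma^4}{4n^2}\le\frac{3\sigma^2}{64n}.$$
By Gebelein's inequality and (18),
$$E\|B\delta\|^2\le\frac{3\sigma^2}{64n}\sum_{p,p'}\frac{O_{pp'}^2}{n}=\Big(\frac3{64}+o(1)\Big)\sigma^2nm.$$
Also, (18) gives $E\|Bz-\Pi\xi\|^2=o(\sigma^2nm)$.

Now $B(z+\delta)\in Q$, and $\operatorname{proj}_Q\xi$ is the point of $Q$ nearest to $\Pi\xi$. Since projection is nonexpansive, truncating the tolls adds at most $\sigma$ to the root-mean-square error. As $3/64<1/16$, it follows for large $r$ that
$$f^+=B\mathbf 1/m+\Pi\xi+Y,\qquad E\|Y\|^2\le\sigma^2nm/16. \tag{19}$$
By (12), the Jacobian of $\bar f^+$ with respect to $\varepsilon^-$ is therefore within $\sigma\sqrt{nm}/4$ of $\sigma\Pi/2$ in Frobenius norm.

It remains to estimate the rows belonging to middle arcs. The entries of $BB^{\mathrm T}$ are nonnegative integers, and in these rows they sum to $nm\cdot(7n/8)\cdot n$. The same rows of $BB^{\mathrm T}/n$ thus have squared Frobenius norm at least $7nm/8$. By (18) and (19), the middle rows of the Jacobian have Frobenius norm at least
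$$\Big(\tfrac12\sqrt{7/8}-\tfrac14-o(1)\Big)\sigma\sqrt{nm}\ \ge\ \tfrac15\sigma\sqrt{nm}.$$
Their squared entries consequently sum to at least $\sigma n^{3/2}/200$. Each of these entries concerns two arcs at distance greater than $r$. One of the $44^2$ covering squares receives at least its proportional share of the sum, which proves the first assertion.

Finally, consider a predictor of the stated kind, which we may assume has finite second moment. For $\operatorname{dist}(a,b)\ge r$ it is independent of $\theta_b$, so that
$$E\{(f_a-\hat f_a)\theta_b\}=\frac{\partial\bar f_a}{\partial\varepsilon_b}(0).$$
The second assertion now follows from Bessel's inequality. $\square$

## 6. Further remarks

The bounds above are sums over the arcs of a subarea, and allow a small proportion of arcs, such as bridges, to respond strongly to distant changes. They require the base table to come from a random scenario, rather than from the nominal scenario $\theta=0$. They are informative for dispersed fluctuations, but not for a single shock common to all arcs, for which the constant $\sigma$ in F1 grows with the network.

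Two questions remain open. The first is whether the factor $\sqrt{\log r}$ in Theorem 4.2 is necessary. The second is whether, under nondegenerate fluctuations on every arc, the exact derivative at a typical scenario also decays. We have proved decay for derivatives of mean flows, and have bounded exact derivatives only under the conditions of Lemma 2.1 or Corollary 4.2.
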